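# Detecting and dating structural breaks in functional data with oracle accuracy under arbitrary Gaussian dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint confidence set is constructed for the dates and shapes of mean breaks in a functional time series. Its coverage is uniform over all Gaussian errors with stationary increments, so that long memory, unit roots, cointegration and non-ergodic components are allowed. For each individual error law, the set is nearly as accurate as generalized least squares with the entire operator-valued spectrum known. For errors of fixed finite rank, the comparison loses logarithmic factors in sample size and signal strength, and an additive term of arbitrarily small polynomial order. For errors of infinite rank, one further term accounts for the variance left after the leading principal components at each frequency. Lower bounds show that this term cannot be omitted and that the dependence on the rank is sharp up to logarithms. A break detector and a confidence set for the break date follow. They can date exactly some breaks against which the fully functional CUSUM test has trivial power.

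## 1 Introduction

This paper asks how accurately a break in the mean of a functional time series can be found when the serial dependence is completely unknown. Early procedures, such as that of Berkes et al. (2009), project the curves on a few principal components. Aue, Rice and Sönmez (2018) dispensed with the projection and obtained a test, a break date estimator and a confidence interval. They also observed that a break is easier to date when it is orthogonal to the main modes of variation of the errors. Their inference requires weak dependence and an estimate of the long-run covariance operator.

Both aspects have received attention. Estimation of the long-run covariance can be avoided by a block bootstrap (Sharipov et al., 2016) or by self-normalization (Zhang et al., 2011; Zhang et al., 2026). Kutta et al. (2025) give multiscale inference for several breaks. Directions of low variance are exploited by Jiao et al. (2022), Kirch et al. (2026) and Zhao and Feng (2026), who weight the CUSUM process with a regularized covariance-type operator. These contributions are set under short-range dependence. For scalar series, Shao (2011) and Iacone et al. (2014) allow long memory described by a single parameter.

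The long-run covariance describes the errors only at frequency zero, whereas a jump is visible at all frequencies. A break may be orthogonal to the errors at some frequencies only, or become so after combining curves at different lags. If the error law were known, generalized least squares would exploit all such effects. It is not clear that any of this can be achieved without a model for the dependence. The covariances of a general stationary sequence cannot be estimated consistently, persistence and breaks are easily confused (Diebold and Inoue, 2001), and many autocorrelation robust tests have size one over rich classes of Gaussian errors (Pötscher and Preinerstorfer, 2019).

The main result shows that nearly all of it can be achieved. A single procedure is valid under every Gaussian law with stationary increments. It also competes with every linear filter of suitable length, including filters chosen with knowledge of the error law and of the break. The comparison is made law by law, and no mixing rate, spectral density or eigenvalue gap is assumed. No result of this kind appears to be available in the literature cited above.

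The closest methodological precedents are the adaptive frequency domain regression of Hannan (1963) and the level shift statistics of Tsay (1988), which need a regular spectral density or a parametric model. Several other ideas are borrowed. The band projections are those of Slepian (1978) and Thomson (1982). Symmetry of Fourier components underlies surrogate data (Theiler et al., 1992) and frequency domain resampling (Kirch and Politis, 2011). Comparing a suspected break with other stretches of the series follows Andrews (2003), and the ridge parameter has the form used by Cohen et al. (2017). The variance comparison inside Lemma A.1 is a discrete counterpart of a leverage bound of Avron et al. (2019). The main new step is to treat the signs and the time origins of different frequency bands as independently randomized. Estimated band covariance operators then act as conditional covariances, whether or not they are consistent.

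Section 2 states the results, Section 3 defines the procedure and Section 4 concludes. All proofs are in the Appendix.

## 2 Main results

Let $H$ be $L^2[0,1]$, or any separable real Hilbert space. The observations are
$$
X_i=\mu+\sum_{s<i}\theta^*_s+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
where the jump sequence $\theta^*=(\theta_1^*,\dots,\theta_{n-1}^*)\in H^{n-1}$ has at most $r$ nonzero entries. No condition is placed on their spacing. The mean model of Aue et al. (2018) is the case $r=1$, with break date $k^*$ and break function $\delta=\theta^*_{k^*}$. Differencing gives
$$
Y_s=X_{s+1}-X_s=\theta_s^*+\eta_s,\qquad \eta_s=\varepsilon_{s+1}-\varepsilon_s .
$$

**Assumption 2.1.** The sequence $(\eta_s\colon s\in\mathbb Z)$ is centered, stationary and Gaussian, with $\sigma^2=\mathbb E\|\eta_0\|^2>0$.

A *filter* is a deterministic, finitely supported sequence $a=(a_s)$ in $H$. Write
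$$
\langle a,\theta\rangle=\sum_s\langle a_s,\theta_s\rangle,\qquad \|a\|^2=\sum_s\|a_s\|^2,\qquad \hat a(\omega)=\sum_sa_se^{\mathrm is\omega},\qquad v(a)=\mathbb E\langle a,\eta\rangle^2 .
$$
Thus $\langle a,Y\rangle$ is unbiased for $\langle a,\theta^*\rangle$ and has variance $v(a)$. Generalized least squares minimizes $v(a)$ among filters that estimate the same quantity.

For a symmetric Borel set $I$ of frequencies, let $\eta^I$ be the part of the spectral representation of $\eta$ carried by $I$, and let $\mathcal F(I)$ be the covariance operator of $\eta_0^I$. For a nonnegative trace class operator $\Sigma$, let $\tau_q(\Sigma)$ be the sum of its eigenvalues after the $q$ largest are removed. For integers $m,q\ge1$, define
$$
f_{m,q}(\omega)=m\,\tau_q\Big(\mathcal F\big(\{\omega'\in[-\pi,\pi]\colon \big||\omega'|-|\omega|\big|\le\pi/m\}\big)\Big).
$$
Up to a constant, this is the variance per unit frequency left unexplained near $\omega$ by $q$ principal components. The components may change with the frequency, as in Hörmann et al. (2015). For a fixed exponent $\gamma\ge2$, which may be arbitrarily large, put
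$$
R_{m,q}(a)=q\,v(a)+\int_{-\pi}^{\pi}\|\hat a(\omega)\|^2f_{m,q}(\omega)\,d\omega+n^{-\gamma}\sigma^2\|a\|^2. \tag{2.2}
$$
A triple $(t,m,q)$ of positive integers is called *admissible* if
$$
mq\le\frac{\min\{t,n-t\}}{C_0(\log n)^5}. \tag{2.3}
$$

### 2.1 Coverage and accuracy of the confidence set

Section 3 defines a set $\mathcal C_n$ of jump sequences. It is computed from the data, the numbers $r$ and $\gamma$, and auxiliary random integers.

**Theorem 2.1.** *There are constants $C_0$, $C_*$ and $n_0$, depending only on $r$ and $\gamma$, such that the following statements hold under model (2.1) and Assumption 2.1 for all $n\ge n_0$.*

*(a) $P(\theta^*\in\mathcal C_n)\ge1-n^{-2}$.*

*(b) For every admissible $(t,m,q)$ and every filter $a$ supported in $[t-m,t+m]$, with probability at least $1-n^{-2}$,*
$$
\sup_{\theta\in\mathcal C_n}\langle a,\theta-\theta^*\rangle^2\le C_*(\log n)^7R_{m,q}(a). \tag{2.4}
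$$

The procedure is not given $t$, $m$, $q$ or $a$, so these may be chosen to suit the true error law and the true breaks.

If the errors lie in a $q$-dimensional subspace, as they do for any $q$-variate time series, then $f_{m,q}=0$. The leading term $q\,v(a)$ is then of the order of the squared width of Scheffé's simultaneous intervals with known covariance. If the eigenvalues of the covariance operator of $\eta_0$ decay geometrically, a value of $q$ of order $\log n$ makes the second term of (2.2) smaller than the third.

### 2.2 Properties of the break detector and the break date set

Let $r=1$. Reject $H_0\colon\delta=0$ if $0\notin\mathcal C_n$, and put
$$
\hat{\mathcal K}_n=\{k\colon \mathcal C_n\text{ contains a sequence that vanishes outside }\{k\}\}.
$$
Any element of $\hat{\mathcal K}_n$ can serve as a break date estimator. Call a filter as in Theorem 2.1(b) *decisive* if $\langle a_{k^*},\delta\rangle^2$ exceeds the right-hand side of (2.4).

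**Corollary 2.1.** *Under the conditions of Theorem 2.1, the test has level at most $n^{-2}$. Its power is at least $1-n^{-2}$ if a decisive filter exists. With probability at least $1-n^{-1}$, the set $\hat{\mathcal K}_n$ contains $k^*$ and excludes every $k$ for which some decisive filter has $a_k=0$.*

Particular filters give explicit rates. The trace spectral density of a stationary sequence is the sum of the spectral densities of its coordinates in an orthonormal basis.

**Corollary 2.2.** *In addition, let $u\in H$ be a unit vector, $V\subset H$ a subspace of dimension at most $q$, and $0\le d<1/2$. Suppose that $\langle\eta_s,u\rangle$ has a spectral density bounded by $B_u|\omega|^{2-2d}$, and that the projection of $\eta_s$ on $V^\perp$ has a trace spectral density bounded by $B_V|\omega|^{2-2d}$. There is $C=C(r,\gamma)$ such that, if $(k^*,h,q)$ is admissible and*
$$
\langle u,\delta\rangle^2\ge C(\log n)^7\big\{(qB_u+B_V)h^{2d-1}+n^{1-\gamma}\sigma^2\big\},
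$$
*then with probability at least $1-n^{-1}$ the test rejects and $k^*\in\hat{\mathcal K}_n\subset(k^*-h,k^*+h)$.*

For $d=0$, $V=\{0\}$ and $u=\delta/\|\delta\|$, this gives the rates of Aue et al. (2018) up to logarithms. Positive $d$ corresponds to long memory. If $u\perp V$, the errors inside $V$ enter only through the last term. For instance, an unknown finite-dimensional space of stochastic trends does not affect the rate for a break that has a component outside this space.

Theorem 2.1 also captures effects that the long-run covariance does not reflect. Let
$$
\varepsilon_i=Z_i\phi_1+Z_{i-1}\phi_2+\zeta_i,
$$
where $\phi_1,\phi_2$ are orthonormal, the $Z_i$ are independent standard normal variables, and $(\zeta_i)$ is an independent sequence of centered iid Gaussian curves with $\mathbb E\|\zeta_i\|^2=n^{-2}$. Take $k^*=\lfloor n/2\rfloor$ and $\delta=n^{-1}(\log n)^4(\phi_1+\phi_2)$. This break is asymptotically aligned with the leading eigenfunction of the long-run covariance. The fully functional CUSUM test has trivial asymptotic power against it, because $n\|\delta\|^2\to0$.

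Now place the values $(\phi_1,-\phi_2)$ at the times $(k^*-1,k^*)$ or at $(k^*,k^*+1)$. Both filters annihilate the $Z_i$, so they have $R_{1,2}(a)=O(n^{-2})$ and are decisive for large $n$. At every wrong date one of them vanishes. Hence $P(\hat{\mathcal K}_n=\{k^*\})\to1$.

### 2.3 Lower bounds

For $W\subset\{1,\dots,n-1\}$, let $\Delta_W(\theta)$ be the supremum of $|\langle a,\theta-\theta^*\rangle|/v(a)^{1/2}$ over filters supported in $W$, with $0/0=0$.

**Theorem 2.2.** *(a) Fix an error law satisfying Assumption 2.1. Any confidence set of level $1-\alpha$ computed from $(Y_s\colon s\in W)$, even with knowledge of this law, contains a given jump sequence $\theta$ with probability at least $1-\alpha-\Delta_W(\theta)/2$.*

*(b) Let $k^*=\lfloor n/2\rfloor$, $m\le k^*$, $q\le\min\{n+1,\dim H\}$ and $(q-1)m\ge n$. For any test of level $\alpha$ under all laws in Assumption 2.1, there are an error law of rank at most $q$, a break $\delta$ at $k^*$ and a filter $a$ supported in $(k^*-m,k^*]$ such that*
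$$
v(a)=0,\qquad \langle a_{k^*},\delta\rangle^2\ge \frac{n}{6(\log n)^2}R_{m,q}(a)>0,
$$
*while the power of the test is at most $\alpha+o(1)$.*

*(c) Let the $\eta_s$ be independent standard normal vectors in $\mathbb R^q$, and let $k^*$ be known. Suppose that, for every $\delta$ and every unit vector $u$, a closed confidence set $\mathcal C\subset\mathbb R^q$ satisfies*
$$
P(\delta\in\mathcal C)\ge0.95,\qquad P\Big(\sup_{x\in\mathcal C}|\langle u,x-\delta\rangle|\le w\Big)\ge0.95 .
$$
*Then $w^2\ge cq$ for an absolute constant $c>0$.*

Part (a) identifies the benchmark. An oracle observing the window $W=[t-m,t+m]$ cannot exclude $\theta$ if $\langle a,\theta-\theta^*\rangle^2/v(a)$ is small for all filters supported there. The set $\mathcal C_n$ excludes $\theta$ as soon as $\langle a,\theta-\theta^*\rangle^2/R_{m,q}(a)$ exceeds $C_*(\log n)^7$ for one such filter.

Part (b) shows that (2.3) is sharp up to the logarithmic factor. Its case $m=1$, $q=n+1$ also shows that Theorem 2.1 would be false without the second term of (2.2). Part (c) shows that the factor $q$ in the first term is needed in (2.4).

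Gaussianity cannot be replaced by stationarity alone. A spike $\pm\delta$ with random sign, period $n-1$ and uniformly distributed phase is a centered stationary sequence. Added to $\eta$, it produces exactly one break at a random date. A test that is valid under all stationary increments therefore has average power, over signs and dates, no larger than its level.

## 3 Implementation details

### 3.1 Reference blocks and frequency bands

Let $L=\lceil C_1\log n\rceil$, where $C_1=C_1(r,\gamma)$ is sufficiently large. A *design* consists of an admissible triple $(t,m,q)$ and a set $T\subset\{1,\dots,n-1\}$ of at most $2r$ candidate dates. For $1\le h\le n$, let $\mathfrak p(h)$ be the smallest prime larger than $h$ that divides no nonzero integer within distance $h$ of $T-t$. The product of these integers has modulus at most $(2n)^{2r(2h+1)}$. Chebyshev's bounds for products of primes therefore give $\mathfrak p(h)\le Crh\log n$. Put
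$$
J=\mathfrak p(m),\qquad \ell=3JL,\qquad \Lambda=\mathfrak p(\ell),\qquad p=14Lq,\qquad K=pL .
$$
Then $3K\Lambda+\ell=O(mq(\log n)^5)$, and $C_0$ is chosen so that $3K\Lambda+\ell<\min\{t,n-t\}$.

For a sequence $y$ in $H$ and $|i|\le3K$, define the block
$$
y[i]=(y_{t+i\Lambda+s}\colon |s|\le\ell)\in\mathbf H=\mathbb R^{2\ell+1}\otimes H .
$$
By the choice of $\Lambda$, no block with $i\ne0$ contains a date in $T$.

Partition the frequencies into the bands $I_j=\{\omega\colon(j-1)\pi/J\le|\omega|<j\pi/J\}$, $j=1,\dots,J$, with $\pm\pi$ added to $I_J$. Let $G_j$ be the symmetric matrix of the quadratic form $g\mapsto(2\pi)^{-1}\int_{I_j}|\hat g|^2$ on $\mathbb R^{2\ell+1}$. Let $\Pi_j$ project on the span of the eigenvectors of $G_j$ with eigenvalue at least $1-2^{-L}$. It acts on $\mathbf H$ through the time index only, so the curves themselves are not projected.

### 3.2 Estimation of the band covariance operators

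Let $\hat\sigma$ be the median of $\|Y_1\|,\dots,\|Y_{n-1}\|$, rounded up to an integer power of two, and let $\rho=n^{-\gamma-3}\hat\sigma$. For a nonnegative operator $\Sigma$ of finite rank, set
$$
\lambda(\Sigma)=\rho^2+\tau_p(\Sigma)/p,\qquad \mathcal W(\Sigma)=(\Sigma+\lambda(\Sigma))^{-1}.
$$
Draw $N_1,\dots,N_J$ uniformly from $\{-K,\dots,K\}$, independently of each other and of the data, and define
$$
\hat\Sigma_j=\sum_{i\ne0,\ |i-N_j|\le2K}\Pi_jY[i]\otimes\Pi_jY[i],\qquad A_j=\mathcal W(\hat\Sigma_j).
$$

### 3.3 Construction of the confidence set

The criterion of a design is
$$
Q(\theta)=\sum_{j=1}^J\big\|A_j^{1/2}\,\Pi_j(Y-\theta)[0]\big\|^2 .
$$
The design *accepts* a sequence $\theta$ supported in $T$ if $Q(\theta)\le\inf Q+L^2$, the infimum being over all sequences supported in $T$.

The set $\mathcal C_n$ consists of the sequences $\theta$ with at most $r$ nonzero entries that satisfy
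$$
\max_s\|Y_s-\theta_s\|\le n^6\hat\sigma \tag{3.1}
$$
and are accepted by every design whose set $T$ contains the support of $\theta$. There are at most $n^{2r+3}$ designs, and each imposes one convex quadratic constraint.

## 4 Conclusions

For Gaussian functional data, valid inference on mean breaks requires neither weak dependence nor a consistent covariance estimator. Nor does it require giving up the gains from orthogonality: those available to generalized least squares on admissible windows are retained up to the terms in (2.2) and logarithmic factors.

The result is theoretical. The constants and logarithmic powers have not been optimized, and no claim is made about moderate sample sizes. When weak dependence is known to hold, the methods of Aue et al. (2018) avoid the logarithms and do not need Gaussianity. It remains open how far the logarithms can be reduced, whether a smaller power of $q$ suffices when only a test or a date set is wanted, and whether the theorem extends to light-tailed linear processes.

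## Appendix A: Proofs

Throughout, $n$ is large. The constants $c,C$ are absolute in Sections A.1 and A.2 and may depend on $r$ and $\gamma$ afterwards. A nonnegative quadratic form $Z$ in a centered Gaussian element is a weighted sum of independent $\chi_1^2$ variables. If $0<\mathbb EZ<\infty$, its Laplace transform gives
$$
P(Z>x\,\mathbb EZ)\le\sqrt2e^{-x/4},\qquad P(Z\le x\,\mathbb EZ)\le\sqrt{ex}. \tag{A.1}
$$

### A.1 Leverage in a stationary Gaussian sequence

**Lemma A.1.** *Let $(z_i)$ be a real, centered, stationary Gaussian sequence and $Z=\sum_{|i|\le K}z_i^2$. Then $P(z_0^2>xZ)\le\sqrt2e^{-xK/4}$ for $x>0$.*

*Proof.* Assume $\mathbb Ez_0^2>0$, since otherwise the claim is trivial. For a finite interval $W$, let $R_W$ be the covariance matrix of $(z_i\colon i\in W)$. For $\beta>0$, put $\psi(x)=x/(1+2\beta x)$. Then $\psi(R_W)$ is the conditional covariance matrix of $(z_i\colon i\in W)$ given observations of these variables with independent $N(0,1/(2\beta))$ errors. Denote its diagonal entries by $s(i,W)$.

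Take $W=[-K,K]$ and $W'=[0,K]$. Additional observations reduce conditional variances, so stationarity gives $s(0,W)\le s(0,W'-i)=s(i,W')$ for $i\in W'$. Summation and eigenvalue interlacing yield
$$
(K+1)s(0,W)\le\operatorname{tr}\psi(R_{W'})\le\operatorname{tr}\psi(R_W).
$$

Let $\mathbb E_\beta$ refer to the law reweighted by $e^{-\beta Z}$. Under this law, $(z_i\colon i\in W)$ is $N(0,\psi(R_W))$. For integers $h\ge1$, the last display and Jensen's inequality give
$$
\mathbb E_\beta z_0^{2h}=(2h-1)!!\,s(0,W)^h\le(2h-1)!!\,(K+1)^{-h}\,\mathbb E_\beta Z^h .
$$
Multiply by $\beta^{h-1}\mathbb Ee^{-\beta Z}/(h-1)!$ and integrate over $\beta>0$. This gives $\mathbb E(z_0^2/Z)^h\le(2h-1)!!\,(K+1)^{-h}$. Hence $\mathbb E\exp\{(K+1)z_0^2/(4Z)\}\le\sqrt2$, and Markov's inequality completes the proof. ∎

**Lemma A.2.** *Let $(x_i)$ be a centered stationary Gaussian sequence in a separable Hilbert space, $\Sigma=\sum_{|i|\le K}x_i\otimes x_i$ and $\Gamma\ge1$. The probability that some $\lambda>0$ satisfies*
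$$
\log\det(I+\Sigma/\lambda)\le\Gamma\quad\text{and}\quad\langle x_0,(\Sigma+\lambda)^{-1}x_0\rangle>1/8 \tag{A.2}
$$
*is at most $C\exp(C\Gamma-K/64)$.*

*Proof.* Let $(e_l)$ be an orthonormal basis, and let $(\nu_l)$ be iid standard normal variables independent of $x$. Put $z_i=\sum_l\nu_l\langle x_i,e_l\rangle$. The series converges almost surely. Given $\nu$, the sequence $z$ is stationary Gaussian. By Lemma A.1, the cone $F=\{z\in\mathbb R^{2K+1}\colon|z|<4|z_0|\}$ has probability at most $\sqrt2e^{-K/64}$.

Given $x$, the vector $(z_i\colon|i|\le K)$ is $N(0,G)$, where $G$ is the Gram matrix of the $x_i$. Suppose that (A.2) holds, and put $B=G(G+\lambda)^{-1}$. Then $0\le B\le I$, $B_{00}>1/8$ and $\operatorname{tr}B\le\Gamma$. The density of $N(0,\lambda B)$ with respect to $N(0,G)$ is
$$
\det(I+G/\lambda)^{1/2}e^{-|z|^2/(2\lambda)}\le e^{\Gamma/2}.
$$
Since $F$ is a cone, $P(z\in F\mid x)\ge e^{-\Gamma/2}P(\zeta\in F)$ for $\zeta\sim N(0,B)$.

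Write $\zeta=\zeta_0b+\zeta'$, where $b$ is column $0$ of $B$ divided by $B_{00}$, and $\zeta'$ is independent of $\zeta_0$. Here $|b|^2\le1/B_{00}<9$ and $\mathbb E|\zeta'|^2\le\Gamma$. Thus $\zeta\in F$ whenever $|\zeta'|^2\le2\Gamma<\zeta_0^2$. This event has probability at least $\frac12P(\chi_1^2>16\Gamma)\ge ce^{-C\Gamma}$. Integrating over $x$ and comparing with the upper bound for $P(z\in F)$ proves the lemma. ∎

The next lemma is deterministic.

**Lemma A.3.** *Let $\Sigma=\sum_{|i|\le2K}\xi_i\otimes\xi_i$, $A=\mathcal W(\Sigma)$ and $A^{(i)}=\mathcal W(\Sigma-\xi_i\otimes\xi_i)$. Suppose that $\langle\xi_i,A\xi_i\rangle\le1/8$ for $|i|\le K$. Then $A^{(i)}\ge A$ and $\|A^{-1/2}A^{(i)}\xi_i\|\le1$ for these $i$. Moreover, for every bounded operator $B$,*
$$
\sum_{|i|\le K}\|BA^{(i)}\xi_i\|^2\le4\operatorname{tr}(BA\Sigma AB^*).
$$

*Proof.* Write $\Sigma_i=\Sigma-\xi_i\otimes\xi_i$, $\lambda=\lambda(\Sigma)$ and $\lambda_i=\lambda(\Sigma_i)$. Since $\Sigma_i\le\Sigma$, both $\lambda_i\le\lambda$ and $A^{(i)}\ge A$ hold.

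The Sherman–Morrison formula gives $\langle\xi_i,(\Sigma_i+\lambda)^{-1}\xi_i\rangle\le1/7$. Let $P^\perp$ project on the complement of the $p$ leading eigenvectors of $\Sigma_i$. On this complement $\Sigma_i\le p\lambda_i$, so $\|P^\perp\xi_i\|^2\le(p\lambda_i+\lambda)/7$. Also $\tau_p(\Sigma)\le\tau_p(\Sigma_i)+\|P^\perp\xi_i\|^2$. Hence $\lambda\le\lambda_i+(\lambda_i+\lambda)/7$, that is, $\lambda_i\ge3\lambda/4$.

It follows that $h_i=\langle\xi_i,(\Sigma+\lambda_i)^{-1}\xi_i\rangle\le1/6$. A second use of the formula and a Neumann series give
$$
A^{(i)}\xi_i=\frac{(\Sigma+\lambda_i)^{-1}\xi_i}{1-h_i}=\frac1{1-h_i}\sum_{l\ge0}\Big(1-\frac{\lambda_i}\lambda\Big)^l(\lambda A)^lA\xi_i .
$$
The $l$th scalar coefficient is at most $\frac654^{-l}$, and these bounds sum to less than 2. The operator $\lambda A$ is a contraction commuting with $A$ and $\Sigma$. The two remaining claims now follow from the triangle inequality, applied in $\ell^2$ over $i$ for the last one. ∎

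### A.2 The band projections

Fix a design and put
$$
x_{j,i}=\Pi_j\eta[i],\qquad \tilde x_{j,i}=\Pi_j\eta^{I_j}[i],\qquad S=(T-t)\cap[-\ell,\ell],\qquad \epsilon_n=n^32^{-L/2}.
$$
By the choice of $C_1$, the number $\epsilon_n$ can be made smaller than any prescribed power of $1/n$. Components of $\eta$ on disjoint symmetric frequency sets are jointly Gaussian and uncorrelated. The $J$ stationary sequences $(\tilde x_{j,i})_i$ are therefore independent.

**Lemma A.4.** *(a) On $\mathbb R^{2\ell+1}$, the projection $\Pi_j$ has rank at most $14L$. Moreover, $\mathbb E\|x_{j,i}-\tilde x_{j,i}\|^2\le\epsilon_n\sigma^2$.*

*(b) For a filter $a$ supported in $[-m,m]$, there are $g_1,\dots,g_J\in\mathbf H$ such that $\sum_jg_j$ agrees with $a$ on $S$, and*
$$
\sum_jv(g_j)\le CL\,v(a),\qquad \|g_j\|^2\le CL\int_{I_j}\|\hat a\|^2+\epsilon_n\|a\|^2,\qquad \|(I-\Pi_j)g_j\|^2\le\epsilon_n\|a\|^2 .
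$$

*Proof.* (a) The rank is at most $2\operatorname{tr}G_j=2(2\ell+1)/J\le14L$. A unit vector $g$ in the range of $\Pi_j$ satisfies $\int_{I_j^c}|\hat g|^2\le2\pi2^{-L}$ and $\int|\hat g'|^2\le2\pi\ell^2$. Each arc $U$ of $I_j^c$ has length at least $\pi/J$, so
$$
\sup_U|\hat g|^2\le|U|^{-1}\int_U|\hat g|^2+2\int_U|\hat g||\hat g'|\le C\ell2^{-L/2}.
$$
Integrate over $I_j^c$ against the trace spectral measure of $\eta$, which has total mass $\sigma^2$, and sum over an orthonormal basis of the range.

(b) Let $w$ be the $L$-fold convolution of the uniform distribution on $\{-2J,\dots,2J\}$. It is symmetric and unimodal, so Chebyshev's inequality gives $w_0\ge c/(J\sqrt L)$. The formula for the Dirichlet kernel gives $|\hat w(\omega)|\le2^{-L}$ for $\pi/(2J)\le|\omega|\le\pi$. Define
$$
b_j(s)=\frac{w_s\cos\{(j-\frac12)\pi s/J\}}{Jw_0},\qquad g_j=b_j*a .
$$
The filter $g_j$ is supported in $[-\ell,\ell]$. The sum $\sum_jb_j(s)$ equals one at $s=0$ and vanishes unless $2J$ divides $s$. No nonzero multiple of $J$ lies within distance $m$ of $S$, so $\sum_jg_j=a$ on $S$.

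Next, $|\hat b_j|^2\le CL$ on $I_j$ and $|\hat b_j|^2\le CL4^{-L}$ elsewhere. In particular, $\sum_j|\hat b_j|^2\le CL$. Integrating this against the spectral measure of the scalar sequence $(\sum_s\langle a_s,\eta_{i+s}\rangle)_i$ gives the first bound. The second follows from Parseval's identity. Finally, $I-\Pi_j\le2^L(I-G_j)$, so
$$
\|(I-\Pi_j)g_j\|^2\le\frac{2^L}{2\pi}\int_{I_j^c}|\hat b_j|^2\|\hat a\|^2\le CL2^{-L}\|a\|^2. \qquad∎
$$

### A.3 Proof of Theorem 2.1(a)

By (A.1), the event
$$
\Omega=\{n^{-4}\sigma\le\|\eta_s\|\le n^2\sigma\text{ for }1\le s<n\}
$$
has probability $1-O(n^{-3})$. On $\Omega$ one has $n^{-4}\sigma\le\hat\sigma\le2n^2\sigma$. Hence $\theta^*$ satisfies (3.1), and $\rho$ is one of $O(\log n)$ deterministic numbers in $[n^{-\gamma-7}\sigma,n^{-\gamma}\sigma]$.

Put $\kappa=2r+7$. Fix one of these numbers in place of $\rho$, and fix a design whose set $T$ contains the support of $\theta^*$. It will be shown that this design rejects $\theta^*$ with probability $O(n^{-\kappa})$. A union bound then gives
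$$
P(\Omega\cap\{\theta^*\in\mathcal C_n\})=1-O(n^{-3}). \tag{A.3}
$$

For this design, $\Pi_jY[i]=x_{j,i}$ when $i\ne0$. Let $\Theta=\mathbb R^S\otimes H\subset\mathbf H$, let $D_j$ be the restriction of $\Pi_j$ to $\Theta$, and write $|\phi|_A^2=\sum_j\|A_j^{1/2}D_j\phi\|^2$. Expanding $Q$ around $\theta^*$ shows that $\theta^*$ is accepted if
$$
\Big|\sum_j\langle D_j\phi,A_jx_{j,0}\rangle\Big|\le L|\phi|_A\qquad\text{for all }\phi\in\Theta. \tag{A.4}
$$
Note that $D_j^*D_j=M_j\otimes I$ for matrices $M_j$ of order at most $2r$. Their common kernel plays no role in (A.4). After removing it, $\sum_jM_j$ may be assumed invertible. Let $\tilde A_j$ be defined as $A_j$, with $\tilde x_{j,i}$ in place of $x_{j,i}$.

*Step 1: no block has high leverage.* Put $\xi_{j,i}=\tilde x_{j,N_j+i}$ for $|i|\le2K$. Because the bands are independent and stationary, the arrays $\xi_1,\dots,\xi_J$ and the integers $N_1,\dots,N_J$ are mutually independent. Define
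$$
\Sigma_j^+=\sum_{|i|\le2K}\xi_{j,i}\otimes\xi_{j,i},\qquad\lambda_j=\lambda(\Sigma_j^+),\qquad A_j^+=\mathcal W(\Sigma_j^+).
$$
Then $\tilde x_{j,0}=\xi_{j,-N_j}$, and $\tilde A_j$ is obtained by deleting this entry from $\Sigma_j^+$ before applying $\mathcal W$.

By Markov's inequality, $\max_j\operatorname{tr}\Sigma_j^+\le n^{\kappa+2}\sigma^2$ except with probability $O(n^{-\kappa})$. Treating the $p$ largest eigenvalues separately then gives
$$
\log\det(I+\Sigma_j^+/\lambda_j)\le p\log(1+n^{\kappa+2\gamma+16})+p=:\Gamma .
$$
Apply Lemma A.2 to each window $[i-K,i+K]$ with $|i|\le K$. Passing to such a window decreases the determinant and increases the leverage of $\xi_{j,i}$. Since $K=pL$, a sufficiently large $C_1$ ensures that
$$
\langle\xi_{j,i},A_j^+\xi_{j,i}\rangle\le1/8\qquad\text{for all }j\text{ and }|i|\le K, \tag{A.5}
$$
except with probability $O(n^{-\kappa})$.

*Step 2: a trace bound.* Let $E_j=A_j^+\Sigma_j^+$. Then $0\le E_j\le I$, $\operatorname{tr}E_j\le2p$ and $A_j^+=(I-E_j)/\lambda_j$. On $\Theta$, define
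$$
\mathbf A=\sum_jD_j^*A_j^+D_j,\qquad \mathbf R=\sum_j\lambda_j^{-1}D_j^*E_jD_j,\qquad \mathbf B=\sum_jD_j^*E_jA_j^+D_j .
$$
These satisfy $\mathbf B\le\mathbf A$, $\mathbf B\le\mathbf R$ and $\mathbf A+\mathbf R=M\otimes I$, where $M=\sum_jM_j/\lambda_j$.

Let a prime denote multiplication on both sides by $M^{-1/2}\otimes I$. Then $\mathbf A'=I-\mathbf R'$, and
$$
\operatorname{tr}\mathbf R'\le2p\sum_j\lambda_j^{-1}\operatorname{tr}(M^{-1}M_j)\le4rp .
$$
Computing the trace in an eigenbasis of $\mathbf R'$, with eigenvalues $\mu_l\in[0,1)$, gives
$$
\operatorname{tr}(\mathbf A^{-1}\mathbf B)\le\sum_l\frac{\min\{\mu_l,1-\mu_l\}}{1-\mu_l}\le2\sum_l\mu_l\le8rp. \tag{A.6}
$$

*Step 3: random origins and random signs.* Put $y_j=\mathbf A^{-1/2}D_j^*\tilde A_j\tilde x_{j,0}$, and condition on arrays $\xi$ satisfying (A.5). The operator $\mathbf A$ is then fixed, and $y_j$ depends only on $N_j$. Since $\mathbf A^{-1/2}D_j^*(A_j^+)^{1/2}$ is a contraction, Lemma A.3 gives $\|y_j\|\le1$. The same lemma and (A.6) give
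$$
\sum_j\mathbb E(\|y_j\|^2\mid\xi)\le\frac{4\operatorname{tr}(\mathbf A^{-1}\mathbf B)}{2K+1}\le1 .
$$
Thus $\mathbb E(\exp\sum_j\|y_j\|^2\mid\xi)\le e^{e-1}$. Consequently, $\sum_j\|y_j\|^2\le\kappa\log n$ except with probability $O(n^{-\kappa})$.

Multiply the arrays $\xi_j$ by independent random signs $s_j$. This preserves their joint law, the event (A.5) and all the operators above, and it replaces $y_j$ by $s_jy_j$. For fixed vectors in a Hilbert space, Hoeffding's inequality (Pinelis, 1994) states that
$$
P\Big(\big\|\textstyle\sum_js_jy_j\big\|>x\Big)\le2\exp\Big(-x^2\big/\big(2\textstyle\sum_j\|y_j\|^2\big)\Big).
$$
Hence $\|\sum_jy_j\|\le2\kappa\log n$ except with probability $O(n^{-\kappa})$. Because $\tilde A_j\ge A_j^+$, this implies
$$
\Big|\sum_j\langle D_j\phi,\tilde A_j\tilde x_{j,0}\rangle\Big|\le2\kappa(\log n)|\phi|_{\tilde A}\qquad\text{for all }\phi\in\Theta. \tag{A.7}
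$$

*Step 4: leakage between bands.* For $C_1$ large, Lemma A.4(a) and Markov's inequality give
$$
\sum_j\sum_{|i|\le3K}\|x_{j,i}-\tilde x_{j,i}\|^2\le\rho^2/n^2
$$
except with probability $O(n^{-\kappa})$. The quantity $\tau_p(\sum_ix_i\otimes x_i)^{1/2}$ is the $\ell^2$ distance from $(x_i)$ to the arrays lying in some subspace of dimension at most $p$. It is therefore 1-Lipschitz. It follows that, for every $g\in\mathbf H$,
$$
\big|\|A_j^{-1/2}g\|-\|\tilde A_j^{-1/2}g\|\big|\le\frac{2\rho}{n}\|g\|\le\frac2n\|\tilde A_j^{-1/2}g\|.
$$
Thus $\|\tilde A_j^{-1/2}A_j\tilde A_j^{-1/2}-I\|\le C/n$. In addition, $\|\tilde A_j^{1/2}(x_{j,0}-\tilde x_{j,0})\|\le1/n$, and Lemma A.3 gives $\|\tilde A_j^{1/2}\tilde x_{j,0}\|\le1$.

By the Cauchy–Schwarz inequality, the left-hand sides of (A.4) and (A.7) differ by at most $C\sqrt J\,|\phi|_{\tilde A}/n$. Also $|\phi|_{\tilde A}\le(1+C/n)|\phi|_A$. Hence (A.4) holds if $C_1\ge3\kappa$. This proves (A.3) and part (a). ∎

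### A.4 Proof of Theorem 2.1(b)

Fix $(t,m,q)$, and index $a$ relative to $t$. Work on the event in (A.3). For $\theta\in\mathcal C_n$, let $T$ be the union of the supports of $\theta$ and $\theta^*$, and put $\phi=(\theta-\theta^*)[0]$. The design $(t,m,q,T)$ accepts both sequences, so the parallelogram identity gives $|\phi|_A\le2L$. By (3.1), $\|\phi\|\le Cn^8\sigma$.

With the filters $g_j$ of Lemma A.4(b), the quantity to be bounded is
$$
\langle a,\phi\rangle=\sum_j\langle g_j,\Pi_j\phi\rangle+\sum_j\langle(I-\Pi_j)g_j,\phi\rangle .
$$
For $C_1$ large, the square of the second sum is at most $n^{-\gamma}\sigma^2\|a\|^2$. By the Cauchy–Schwarz inequality, the square of the first is at most
$$
4L^2\sum_j\big\langle g_j,(\hat\Sigma_j+\lambda(\hat\Sigma_j))g_j\big\rangle. \tag{A.8}
$$

Let $V_j$ be spanned by the $q$ leading eigenvectors of $\mathcal F(I_j)$, with $V_j=H$ if $\dim H<q$. Let $P_j^\perp$ project each curve on $V_j^\perp$. The tensor product of the range of $\Pi_j$ with $V_j$ has dimension at most $p$, so
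$$
\tau_p(\hat\Sigma_j)\le\sum_{|i|\le3K}\|P_j^\perp x_{j,i}\|^2.
$$
The sum in (A.8) is therefore at most $CL\rho^2\|a\|^2+Z_T$, where
$$
Z_T=\sum_j\sum_{|i|\le3K}\Big\{\langle g_j,x_{j,i}\rangle^2+p^{-1}\|g_j\|^2\|P_j^\perp x_{j,i}\|^2\Big\}.
$$

For fixed $T$, this is a nonnegative Gaussian quadratic form. Lemma A.4 gives
$$
\mathbb E\langle g_j,x_{j,i}\rangle^2=v(\Pi_jg_j)\le2v(g_j)+2(2\ell+1)\epsilon_n\sigma^2\|a\|^2
$$
and
$$
\mathbb E\|P_j^\perp x_{j,i}\|^2\le2(2\ell+1)\tau_q(\mathcal F(I_j))+2\epsilon_n\sigma^2 .
$$
Since $J>m$, one has $\tau_q(\mathcal F(I_j))\le f_{m,q}(\omega)/m$ for all $\omega\in I_j$. Using $K=14qL^2$, $K/p=L$ and $\ell/m\le CL^2$, it follows that
$$
\mathbb EZ_T\le CL^3q\,v(a)+CL^4\int\|\hat a\|^2f_{m,q}+n^{-\gamma}\sigma^2\|a\|^2\le CL^4R_{m,q}(a).
$$
By (A.1), with probability $1-O(n^{-3})$ the bound $Z_T\le CL^5R_{m,q}(a)$ holds for all of the at most $n^{2r}$ sets $T$. Substitution in (A.8) proves (2.4). ∎

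### A.5 Proofs of Corollaries 2.1 and 2.2

The level and coverage statements follow from Theorem 2.1(a). If a decisive filter satisfies (2.4), then $\mathcal C_n$ contains no $\theta$ with $\langle a,\theta\rangle=0$. This excludes the zero sequence, and every sequence supported at a date where $a$ vanishes. Choosing one filter for each such date and applying a union bound proves Corollary 2.1.

For Corollary 2.2, take $m=h$ and $a_{k^*+s}=(1-|s|/h)_+\,u$. Then
$$
\|a\|^2\le h,\qquad \|\hat a(\omega)\|\le\min\{h,\pi^2/(h\omega^2)\},\qquad f_{h,q}(\omega)\le4\pi B_V(|\omega|+\pi/h)^{2-2d}.
$$
Splitting the integrals at $|\omega|=1/h$ gives $R_{h,q}(a)\le C(qB_u+B_V)h^{2d-1}+n^{1-\gamma}\sigma^2$. The filter is thus decisive, and it vanishes at every $k$ with $|k-k^*|\ge h$. ∎

### A.6 Proof of Theorem 2.2

(a) The number $\Delta_W(\theta)$ is the Cameron–Martin norm of the restriction of $\theta-\theta^*$ to $W$. The total variation distance between the two laws of $(Y_s\colon s\in W)$ is therefore $2\Phi(\Delta_W(\theta)/2)-1\le\Delta_W(\theta)/2$. Under $\theta$, the set contains $\theta$ with probability at least $1-\alpha$, and the claim follows.

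(b) Let $\phi_1,\dots,\phi_q$ be orthonormal. Extend independent standard normal variables $Z_0,\dots,Z_{n-1}$ periodically. For $\beta\in\mathbb R^n$, take $X_1=0$, $\delta=\phi_1/\log n$ and
$$
\eta_i=\Big(\sum_{s=0}^{n-1}\beta_sZ_{i-s}\Big)\phi_1+\sum_{l=2}^qZ_{i-(l-2)m}\,\phi_l .
$$
Assumption 2.1 holds for each $\beta$. Because $(q-1)m\ge n$, each $Z_{k^*-s}$ equals $\langle\eta_{k^*-i},\phi_l\rangle$ for some $0\le i<m$ and $l\ge2$. There is thus a filter supported in $(k^*-m,k^*]$ with
$$
\langle a_{k^*},\phi_1\rangle=1,\qquad v(a)=0,\qquad \|a\|^2=1+|\beta|^2.
$$
If $|\beta|^2\le2$, then $R_{m,q}(a)\le3(n+2)n^{-\gamma}\le6/n$.

Now draw $\beta$ from $N(0,I/n)$. Given $Z$, the first coordinates of $\eta$ over one period are Gaussian with a circulant covariance matrix. Its eigenvalues $E_1,\dots,E_n$ are the periodogram ordinates of $Z$. They are standard exponential, except for at most two that are $\chi_1^2$. The squared Mahalanobis norm of the break is
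$$
\frac{1}{n(\log n)^2}\sum_lE_l^{-1}=O_P(1/\log n),
$$
as follows by truncating the exponential ordinates at $n^{-2}$. The mixtures over $\beta$ with and without the break are therefore at total variation distance $o(1)$, and the average power is at most $\alpha+o(1)$. Since $P(|\beta|^2\le2)\to1$, some $\beta$ with $|\beta|^2\le2$ has power at most $\alpha+o(1)$.

(c) Draw $\delta$ from $N(0,I_q)$. The posterior law has covariance $I_q/2$, so its density is bounded by one. Let $h(u)=\sup_{x\in\mathcal C}|\langle u,x-\delta\rangle|$. By Fubini's theorem and Markov's inequality, there is an event of probability at least $3/4$ on which $\delta\in\mathcal C$ and $h\le w$ on at least three quarters of the unit sphere.

On this event $h$ is a finite seminorm, and an independent standard normal vector $g$ satisfies $P(h(g)\le4w\sqrt q)>2/3$. Fernique's inequality bounds the mean of a Gaussian seminorm by an absolute multiple of its $2/3$ quantile. The spherical mean of $h$ is therefore at most $Cw$, with $C$ absolute. By Urysohn's inequality, the volume of $\mathcal C$ is at most that of a ball of radius $Cw$, hence at most $(C'w/\sqrt q)^q$. The bound on the posterior density now gives $3/4\le(C'w/\sqrt q)^q$, so that $w^2\ge cq$. ∎
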